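# Optimal classification with hidden baselines: when accuracy eliminates compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people choose their behavior in anticipation of being classified, the most accurate classifier can discourage the behavior it is meant to reward. Known examples assume that everyone who behaves alike generates the same distribution of signals. I add a privately known baseline to each person's signal and show that discouragement can then become nearly total. Suppose that the noise is log-concave with full support, and that the cost of compliance has a log-concave distribution function that leans against compliance, as a normal cost with positive mean does. If the stakes $r$ are high and baselines are sufficiently dispersed, then *every* most accurate classifier penalizes compliance for almost everyone. Its error and the compliance it induces are both of order $r^{-1/2}$, up to a logarithmic factor that I determine. A sawtooth rule attains this order. In contrast, as dispersion grows, rules with a bounded number of cutpoints do no better than a constant rule. If costs are bounded below and have a longer upper tail, a fixed amount of dispersion suffices for compliance to vanish at high stakes, even when nearly everyone would comply voluntarily.

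## 1 Introduction

A classifier that hands out rewards also sets incentives. Anyone who asks such a classifier to be accurate should want to know what it will do to the behavior it measures.

Penn (2025) studies this question in a model of *outcome performativity* (Kim and Perdomo 2023; Perdomo et al. 2020). As in Coate and Loury (1993), and unlike in Hardt et al. (2016), individuals choose their true label. Penn shows that some most accurate rule is a threshold, and that it may be a *negative* threshold, which rewards low signals and depresses compliance. Penn and Patty (2026) give the most general result I know of. With $N$ behaviors, any linear objective, and a Chebyshev condition on the signals, some optimal rule has at most $N-1$ cutpoints. They also show that negative thresholds are optimal on an open set of environments. In related work, Jung et al. (2020) characterize the rule that maximizes compliance, and Patty and Penn (2025) show that it generically differs from the most accurate one.

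These results leave open whether discouragement is a curiosity or something we should expect. In the numerical examples, a negative threshold gains one or two points of accuracy. In Penn's normal example, as I show below, it stops being optimal once the stakes are high.

That reassurance depends on the assumption that signals reflect only behavior and noise. A test score also reflects where the student started, and a tax return also reflects the filer's circumstances. I therefore give each person a privately known *baseline* that shifts her signal. Signals that mix ability with action are standard in economics (Holmström 1999; Frankel and Kartik 2019). For each individual, higher signals remain better evidence of compliance.

The mechanism behind my results is as follows. An algorithm can be almost always right by getting almost everyone to comply and rewarding them, or by getting almost nobody to comply and withholding the reward. Without baselines the first option has an informational advantage, since it can be enforced by punishing signals that compliers rarely produce. With dispersed baselines, one person's low signal is another's high signal, and the advantage disappears. What then matters is whether it is cheaper to deter the most eager individuals or to motivate the most reluctant. Noise makes it expensive to switch between these regimes from one part of the population to another, so the cheaper regime takes over.

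Two earlier ideas enter the analysis. Braverman and Garg (2020) use randomized rules with controlled slopes to manage incentives when labels are fixed, and give a three-point example in which a non-monotone rule beats all monotone ones. Comparing a cost per unit length with periodic sawtooth competitors is familiar from the calculus of variations (Müller 1993). The proofs below do not rely on results from either paper.

**Contributions**

1. For log-concave noise and costs that lean against compliance (Condition 1), I find the exact order of optimal error and optimal compliance at high stakes and high dispersion. Both vanish. The conclusion covers every optimal rule, and the baseline density can have any shape.
2. In the same setting, I show that the number of cutpoints needed for optimality is unbounded, although there are only two behaviors.
3. I show that much less dispersion is often enough. With normal noise and normal costs of positive mean, optimal compliance tends to one as $r\to\infty$ if there are no baselines. It tends to zero if baselines are uniform on an interval of length $\log r$.
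4. I show that when costs are bounded below but not above and baselines are dispersed, reweighting the two kinds of error does not prevent the collapse at high stakes. Any fixed premium on compliance does.

### The model and main result

An individual $i$ chooses a behavior $\beta\in\{0,1\}$, where $\beta=1$ is *compliance*. An algorithm $D$ observes the signal

$$x=a+\beta+\varepsilon .$$

The baseline $a$ has density $g$, the noise $\varepsilon$ has density $f$, and the cost of compliance $\gamma$ has CDF $H$. These three variables are independent. Throughout, $f$ is log-concave and positive on $\mathbf R$, and $H$ is continuous with $0<H(0)<1$. Log-concavity of $f$ gives the monotone likelihood ratio property at every baseline. The model without baselines, $a\equiv0$, is the location version of Penn's.

The timing is:

1. Knowing $f$, $g$ and $H$, $D$ commits to a measurable rule $\delta:\mathbf R\to[0,1]$.
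2. $i$ privately learns $a$ and $\gamma$, and chooses $\beta$.
3. The signal is drawn, and $i$ is classified as $d=1$ with probability $\delta(x)$.

**Payoff to individual**

The individual receives $rd-\gamma\beta$, where $r>0$ is the *stakes*. Define

$$u(a)=\mathbb E\,\delta(a+\varepsilon),\qquad \Delta(a)=u(a+1)-u(a),\qquad \pi(a)=H(r\Delta(a)).$$

These functions are continuous. A person with baseline $a$ complies with probability $\pi(a)$, and is penalized for complying if $\Delta(a)<0$. The *prevalence* of compliance is $\Pi(\delta)=\int\pi g$.

**Payoff to algorithm**

The algorithm minimizes $\mathrm{Err}(\delta)=\int e\,g$, where

$$e(a)=\pi(a)\,(1-u(a+1))+(1-\pi(a))\,u(a).$$

The minimum, $\mathrm{Err}^*$, is attained, by weak\* compactness of the set of rules and dominated convergence.

The main result needs costs to lean against compliance.

**Condition 1.** *$H$ is log-concave, and one of the following holds.*

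- *(A) For some $\mu>0$, $H(\mu-t)+H(\mu+t)\le1$ for all $t$.*
- *(B) $\gamma$ is bounded below but not above. In this case, set $\mu=0$.*

Normal, logistic and uniform costs with positive mean satisfy (A). Under (B), the voluntary compliance rate $H(0)$ can be arbitrarily close to one.

For $g$ of bounded total variation on $\mathbf R$, define its *dispersion* as $L=2/\mathrm{TV}(g)$. If $g$ is unimodal, then $L=1/\sup g$. Finally, let $h=h(r)$ be the unique solution of

$$H(-rh^2)=h .$$

Under Condition 1, $h$ lies between constant multiples of $r^{-1/2}$ and $(\log r/r)^{1/2}$. It has order $r^{-1/2}$ when costs are bounded below, and order $(\log r)^{1/4}r^{-1/2}$ when they are normal.

**Theorem 1.** *Assume Condition 1. There are constants $C$ and $r_0$, depending only on $f$ and $H$, such that the following hold for all $r\ge r_0$ and every baseline density of dispersion $L$.*

*(i) $\mathrm{Err}^*\le Ch$, and every rule with $\mathrm{Err}(\delta)\le \mathrm{Err}^*+\xi$ satisfies*

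$$\Pi(\delta)\le Ch\,(1+r/L+r\xi).$$

*In particular, optimal prevalence tends to zero if $r\to\infty$ and $L/(rh)\to\infty$.*

*(ii) If $L\ge r$, then the error and the prevalence of every optimal rule both lie in $[h/C,\;Ch]$. All but a fraction $Ch$ of individuals have $\Delta(a)<0$.*

*(iii) Every rule of total variation $V$ satisfies*

$$\mathrm{Err}(\delta)\ge\min\{H(0),1-H(0)\}-CrV/L .$$

A monotone rule has $V\le1$, and a deterministic rule with $n$ cutpoints has $V=n$. So when $L/r\to\infty$, part (iii) says that such rules do asymptotically no better than the best constant rule. By part (i), an optimal deterministic rule needs a number of cutpoints of order at least $L/r$.

*Proof.* **Step 1** constructs an accurate rule that discourages compliance. **Steps 2 and 3** bound the cost of discouragement and show that, under (A), encouragement costs more. **Step 4** transfers these bounds from periodic rules to arbitrary rules. **Step 5** shows that mixing the two regimes does not help, and **Step 6** concludes. Constants depend only on $f$ and $H$, $C$ may change from line to line, and $r$ is large. I first record three groups of facts.

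*Noise.* By log-concavity there are $R\ge1$ and $\lambda>0$ such that, for all $s\geq0$,

$$f(z+s)\le e^{-\lambda s}f(z)\ \ (z\ge R-1),\qquad f(z-s)\le e^{-\lambda s}f(z)\ \ (z\le 1-R).\tag{1}$$

Log-concavity also gives

$$f(y+z)f(0)\le f(y)f(z)\qquad\text{whenever } yz\ge0.\tag{2}$$

We have $\Delta(a)=\int\delta(x)\psi(x-a)\,dx$, where $\psi(z)=f(z-1)-f(z)$. With $\alpha=1-e^{-\lambda}$,

$$\alpha f(z-1)\le\psi(z)\le f(z-1)\ \ (z\ge R),\qquad \alpha f(z)\le-\psi(z)\le f(z)\ \ (z\le-R).\tag{3}$$

Let $k(z)=\int_{z-1}^zf$, which is a probability density. If $\delta$ has locally bounded variation, integration by parts gives $\Delta(a)=\int k(x-a)\,d\delta(x)$.

Let $b_T$ be the maximum of $f(z)/f(z+s)$ over $|z|\le T$ and $|s|\le2$. Put $\Lambda(y)=\inf_T\{b_Ty+\Pr[|\varepsilon|>T]\}$. Then $\Lambda$ is nondecreasing, $\Lambda(y)\ge y$, and $\Lambda(y)\to0$ as $y\to0$. Splitting the expectation at $|\varepsilon|=T$ shows that, for every rule,

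$$u(a')\le\Lambda(u(a))\qquad\text{whenever }|a-a'|\le2.\tag{4}$$

*Costs.* Put $c=rh^2$, so that $H(-c)=h$. As $r\to\infty$, $h\to0$ and $c$ is bounded away from zero. A log-concave CDF has an exponentially decaying lower tail, so $c\le C\log(1/h)$ and $ch\to0$. Under (B), $c$ is bounded. Log-concavity also gives

$$H(-c/2)\ge\sqrt{H(0)h},\qquad H(-2c)\le h^2/H(0).\tag{5}$$

For $\nu\in\{0,\mu\}$, write $\pi_\nu(a)=H(r\Delta(a)+\nu)$.

*Symmetry.* Put $m(a)=\tfrac12(u(a)+u(a+1))$ and $\bar e=\pi(1-m)+(1-\pi)m$. Then $e=\bar e-\Delta/2$. The integral of $\Delta$ telescopes, so for every bounded interval $I$,

$$\Big|\int_I e-\int_I\bar e\Big|\le\tfrac12 .\tag{6}$$

Let a dagger denote the quantities belonging to the rule $\delta^\dagger=1-\delta$ and the CDF $H^\dagger(t)=1-H(-t)$. Then $m^\dagger=1-m$, $\Delta^\dagger=-\Delta$ and $\pi^\dagger=1-\pi$, so $\bar e^\dagger=\bar e$. Under (A), $H^\dagger(t)\ge H(t+\mu)$ for all $t$.

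For a periodic rule, $\langle\cdot\rangle$ denotes the average over a period.

**Step 1: A sawtooth rule.** Choose $M$ with $e^{\lambda M}=4$. Given $t,\ell>0$ with $3\ell t\le r$, let $S(x)=\ell\,(1-\{x/\ell\})$, where braces denote the fractional part. Set

$$\delta(x)=\frac tr\Big(\ell+2S(x)-\tfrac12S(x-M)-\tfrac12S(x+M)\Big)\in[0,\,3\ell t/r].\tag{7}$$

This rule declines with slope $t/r$. Once per period it jumps up, with a smaller drop on either side of the jump. Writing $z_j=j\ell-a$,

$$r\Delta(a)=-t+t\ell\sum_{j\in\mathbf Z}\Big[2k(z_j)-\tfrac12k(z_j-M)-\tfrac12k(z_j+M)\Big].$$

By (1), the $j$th bracket is nonpositive when $|z_j|\ge M+R$. Hence $r\Delta\le-t$ except on a fraction at most $2(M+R)/\ell$ of each period.

Take $\ell=1/h$ and $t=c+\mu$. Then $m\le3h(1+\mu/c)$ everywhere, and $\pi_\mu\le h$ outside the exceptional set. So there is a constant $C_0\geq1$ such that this rule has

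$$\langle m+\pi_\mu\rangle<C_0h.\tag{8}$$

**Step 2: Deterrence requires rewards.** Let $Q$ be a CDF, let $t>0$ satisfy $Q(-t)>0$, and let $n\ge1$ be an integer. I claim that, for every rule and bounded interval $I$,

$$\int_Iu\ \ge\ \frac{nt}{r}\left(|I|-n-\Big(\frac1{Q(-t)}+\frac n{Q(0)}\Big)\int_IQ(r\Delta)\right).\tag{9}$$

We may assume $|I|>n$. Let $Z_0=\{a\in I:\Delta(a)>0\}$ and $Z_1=\{a\in I:r\Delta(a)>-t\}$. If $a$ and $a+n$ lie in $I$, then

$$u(a)\ge\frac tr\Big(n-\sum_{j=0}^{n-1}\mathbf 1_{Z_1}(a+j)-n\sum_{j=0}^{n-1}\mathbf 1_{Z_0}(a+j)\Big).$$

Indeed, the right side is nonpositive if some $a+j$ lies in $Z_0$. Otherwise the bound follows from $u(a)\ge-\sum_{j<n}\Delta(a+j)$. Integrating over $a$, and bounding $|Z_0|$ and $|Z_1|$ by Markov's inequality, gives (9).

Now suppose that $B\ge1$, $Q(-t)\ge4Bh$, $|I|\ge1/h$, and $\int_IQ(r\Delta)\le Bh|I|$. With $n=\lfloor Q(0)/(4Bh)\rfloor$, each of the three terms subtracted in (9) is at most $|I|/4$. Therefore

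$$\int_Iu\ge\frac{Q(0)\,t}{32Bc}\,h|I|.\tag{10}$$

By (5), we may take $Q=H$, $t=c/2$ and $B=4C_0$. With $\eta=H(0)/(256C_0)$, this gives

$$|I|\ge1/h\ \text{ and }\ \int_I\pi\le4C_0h|I|\quad\Longrightarrow\quad\int_Iu\ge\eta h|I|.\tag{11}$$

**Step 3: Periodic benchmarks.** Fix $\theta=\eta/(8C_0)<1/4$ and define

$$\phi(m,\pi)=m+\pi\,(1-2\min\{m,\theta\}).$$

This function is increasing in $\pi$, is 1-Lipschitz in each argument, and lies between $m+\pi/2$ and $m+\pi$. Moreover $\phi(m,\pi)\ge\bar e$, with equality when $m\le\theta$. For $\nu\in\{0,\mu\}$, let

$$E_\nu=\inf\{\langle\phi(m,\pi_\nu)\rangle:\ \delta\text{ periodic}\}.$$

By (8), $E_0\le E_\mu<C_0h$. Any periodic rule with $\langle\phi(m,\pi_\nu)\rangle\le C_0h$ has

$$\langle\pi_\nu\rangle\le2C_0h\qquad\text{and}\qquad\langle m\rangle=\langle u\rangle\ge\eta h,\tag{12}$$

where the second bound comes from (11). Translating a periodic rule by a uniformly random fraction of its period gives expected error $\langle e\rangle=\langle\bar e\rangle$, whatever $g$ is. Consequently,

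$$\mathrm{Err}^*\le E_0\qquad\text{and}\qquad \eta h\le E_0<C_0h.\tag{13}$$

I next show that, under (A), there is a constant $b>0$ such that

$$E_\mu\ge E_0+bh/c.\tag{14}$$

Take a periodic rule with $\langle\phi(m,\pi_\mu)\rangle\le C_0h$, and multiply it by $1-s$, where $s=\mu/(\mu+2c)$. If $r\Delta\ge-(\mu+2c)$, then $(1-s)r\Delta\le r\Delta+\mu$. Otherwise $(1-s)r\Delta\le-2c$. By (5), the scaled rule therefore induces compliance at most $\pi_\mu+h^2/H(0)$ at every baseline. Also,

$$\phi((1-s)m,\pi_\mu)\le\phi(m,\pi_\mu)-sm+2s\theta\pi_\mu .$$

Averaging, and using (12) and the definition of $\theta$,

$$E_0\le\langle\phi(m,\pi_\mu)\rangle-s\eta h/2+h^2/H(0).$$

Since $s\ge1/(Cc)$ and $ch\to0$, taking the infimum proves (14).

**Step 4: The benchmarks hold on every interval.** I claim there is a constant $K_0$ such that, for $\nu\in\{0,\mu\}$, every rule, and every bounded interval $I$,

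$$\int_I\phi(m,\pi_\nu)\ge E_\nu|I|-K_0.\tag{15}$$

The idea is to cut out a piece of the rule and repeat it periodically. The difficulty is that noise carries the effect of a cut to distant baselines, whose incentives must not rise.

Write $\phi(a)=\phi(m(a),\pi_\nu(a))$ and $E=E_\nu$. Choose $[p,q]$ in the closure of $I$ to minimize $\int_p^q(\phi-E)$. It suffices to bound this minimum from below. If $q-p\le3/h$, it is at least $-3C_0$, so assume $q-p>3/h$. By minimality, $\phi$ has average at most $E$ on every initial segment and every terminal segment of $[p,q]$.

*The left end.* Continuity gives $\phi(p)\le E$, so $u(p)\le2C_0h$. Since $f$ is bounded away from zero on $[0,1]$, it follows that $\int_p^{p+1}\delta\le1/2$.

*The right end.* Fix $T$ with $\mathbb E(|\varepsilon|-T)_+\le\eta/2$, and let $J=[q-T-1/h,\;q-T]$. The bound on terminal segments gives $\int_J\phi\le2C_0$, so $\int_J\pi\le4C_0$. By (11),

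$$\eta\le\int_Ju=\mathbb E\int_{J+\varepsilon}\delta\le\int_{q-2T-1/h}^{q}\delta+\frac\eta2 .$$

Hence there is $q'\in[q-2/h,\;q-1]$ with

$$\int_{q'}^{q'+1}\delta\ge\eta h/4.\tag{16}$$

*The periodic rule.* Let $\kappa=4C_0h/(\alpha f(0))$, and let $M'\ge1$ be a constant to be chosen. Put $p'=q'+M'$. Define $\hat\delta$ to have period $p'-p$, with

$$\hat\delta=\begin{cases}\delta+\kappa(1-\delta)&\text{on }[p,p+1],\\ \delta&\text{on }(p+1,q'],\\ 0&\text{on }(q',p').\end{cases}$$

I show that $\hat\Delta(a)\le\Delta(a)$ for every $a\in J'=[p+R+1,\;q'-R]$. The difference is $\int(\hat\delta-\delta)(x)\,\psi(x-a)\,dx$, and I consider its four parts.

- On $x<p$ we have $\psi(x-a)\le0$. By (3) and (2), the contribution is at most
$$\int_{x<p}\delta(x)f(x-a)\,dx\le u(p)\frac{f(p-a)}{f(0)}\le2C_0h\,\frac{f(p-a)}{f(0)}.$$
- On $[p,p+1]$, by (3) and (1), the contribution is at most $-\tfrac12\alpha\kappa f(p-a)$. This cancels the previous bound.
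- Removing $\delta$ on $x>q'$ contributes at most $-\tfrac14\alpha\eta h\,f(q'-a)$, by (3), (1) and (16).
- Inserting $\hat\delta$ on $x\ge p'$ contributes, by (3) and (2), at most
$$\frac{f(p'-a-1)}{f(0)}\int_0^\infty\hat\delta(p+y)f(y)\,dy .$$
The integral is at most $u(p)+\kappa+\Pr[\varepsilon>1/h]\le Ch$, with $C$ independent of $M'$. By (1), $f(p'-a-1)\le e^{-\lambda(M'-1)}f(q'-a)$.

For a large enough constant $M'$, the third part outweighs the fourth. This proves $\hat\Delta\le\Delta$ on $J'$.

It follows that $\hat\phi\le\phi+|\hat m-m|$ on $J'$. The two rules agree on $(p+1,q']$, and the closure of that interval contains both $J'$ and $J'+1$. Hence $\int_{J'}|\hat m-m|\le\mathbb E|\varepsilon|$. The rest of the period has length $M'+2R+1$, and $\hat\phi\le2$ there. By the definition of $E$,

$$E\,(q-p-2/h)\le E\,(p'-p)\le\int_p^{p'}\hat\phi\le\int_p^q\phi+C .$$

Since $E\le C_0h$, this proves (15).

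**Step 5: Switching regimes is expensive.** Under (A), take $b$ from (14). Under (B), take *any* fixed $b>0$, and allow the constants in this step to depend on it. Define

$$\chi(a)=\bar e(a)-E_0-\frac{bh}{c}\,\mathbf 1\{m(a)\ge\theta\}.$$

Then $\chi\ge\bar e-C_1h$ for some constant $C_1\geq 1$. I claim that there is a constant $K$ such that, for every rule and bounded interval $I$,

$$\int_I\chi\ge-K.\tag{17}$$

Call an interval *low* if $m<\theta$ throughout it, and *high* if $m>1-\theta$ throughout it. I first prove (17) for such intervals, with $K=\max\{K_0,C_1\}$.

- On a low interval, $\bar e=\phi(m,\pi)$, so (15) with $\nu=0$ applies.
- On a high interval under (A), $\bar e=\phi(m^\dagger,\pi^\dagger)\ge\phi(m^\dagger,H(r\Delta^\dagger+\mu))$. Apply (15) with $\nu=\mu$ to $\delta^\dagger$, and then use (14).
- On a high interval under (B), the claim is immediate if $|I|<1/h$. Otherwise suppose $\int_I\chi<0$. Since $\bar e\ge m^\dagger+\pi^\dagger/2$, both $\int_I\pi^\dagger$ and $\int_Iu^\dagger$ are at most $2C_1h|I|$. Apply (10) to $\delta^\dagger$, with $Q=H^\dagger$ and $B=2C_1$. Any fixed $t$ is allowed for large $r$, because $H^\dagger(-t)>0$. Since $c$ is bounded, a large enough $t$ gives $\int_Iu^\dagger>2C_1h|I|$, a contradiction.

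Next, for every integer $N\geq 1$ there is $\theta_0\in(0,\theta)$, independent of $r$ and of the rule, such that

$$p<q,\quad m(p)\le\theta_0,\quad m(q)=\theta\quad\Longrightarrow\quad|\{a\in[p,q]:\Delta(a)>0\}|\ge N.\tag{18}$$

To see this, choose $\theta_0$ with $\Lambda^{N+1}(2\theta_0)<\theta$, where the exponent denotes iteration. For $a\in[p,p+1)$, let $n\ge0$ be the least integer with $a+n\ge q$. By (4), $u(a)\le\Lambda(2\theta_0)$ and $\theta\le\Lambda(u(a+n))$. If fewer than $N$ of the increments $\Delta(a),\dots,\Delta(a+n-1)$ were positive, then (4) would give $u(a+n)\le\Lambda^N(2\theta_0)$, a contradiction. Integrating over $a\in[p,p+1)$ proves (18).

Let $w=\min\{H(0),1-H(0)\}$. Fix $N\ge4K/w$ and the corresponding $\theta_0$. Take $r$ large enough that $\theta_0\ge2C_1h$. Put $\sigma=\min\{m,1-m\}$. Since $\bar e\ge\sigma$, we have $\chi\ge\bar e/2\ge0$ wherever $\sigma\ge\theta_0$.

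Now let $I$ be any bounded open interval. The set $\{a\in I:\sigma(a)<\theta\}$ is a countable disjoint union of open intervals, each low or high, and $\chi\geq 0$ on the rest of $I$. Consider a component $(p,q)$ with $q\in I$, so that $\sigma(q)=\theta$. I show that $\int_p^q\chi\ge0$.

This is clear if $\sigma>\theta_0$ throughout the component. Otherwise let $p_1$ be the last point of $[p,q]$ at which $\sigma\le\theta_0$. The bound for low and high intervals gives $\int_p^{p_1}\chi\ge-K$. Apply (18) to $\delta$ if the component is low, and to $\delta^\dagger$ if it is high. We obtain a subset of $[p_1,q]$, of measure at least $N$, on which $\pi\ge w$ or $\pi^\dagger\ge w$, respectively. On this subset $\bar e\ge w/2$. Hence $\int_{p_1}^q\chi\ge Nw/4\ge K$, as required.

At most one component reaches the right endpoint of $I$, and it contributes at least $-K$. This proves (17).

**Step 6: Integrating over the population.** By the coarea formula, for almost every $y>0$ the set $\{g>y\}$ is, up to a null set, a disjoint union of finitely many bounded intervals. Their number $n(y)$ satisfies $\int_0^\infty n(y)\,dy=1/L$. Apply (17) and (6) to each interval and integrate over $y$. For every rule, this gives

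$$\boxed{\ \mathrm{Err}(\delta)\ \ge\ E_0+\frac{bh}{c}\,\Pr[m(a)\ge\theta]-\frac{K+1}{L}.\ }\tag{19}$$

Where $m<\theta$, we have $u(a+1)\le1/2$ and so $e\ge\pi/2$. Thus

$$\Pi(\delta)\le\Pr[m(a)\ge\theta]+2\,\mathrm{Err}(\delta).\tag{20}$$

Part (i) follows from (13), (19) and (20), since $c/h=rh$.

For part (ii), let $L\ge r$ and let $\delta$ be optimal. Then (19) and (13) give $\mathrm{Err}^*\ge\eta h/2$. Also $\Pr[\Delta(a)\ge0]\le\Pi/H(0)\le Ch$. It remains to bound $\Pi$ from below. Integrate (9) over the level sets of $g$, with $Q=H$, $t=c$ and $n=\lceil(2C_0+4)/h\rceil$:

$$\int ug\ge nh^2\Big(1-\frac nL-\Big(\frac1h+\frac n{H(0)}\Big)\Pi\Big).$$

Here $n/L\to0$. If $\Pi/h$ were below a sufficiently small constant, the right side would be at least $(C_0+2)h$. But $u\le e+\pi$, so the left side would be at most $(C_0+1)h$. Hence $\Pi\ge h/C$.

For part (iii), note that $\int|\Delta|\le V$ and $g\le1/L$ almost everywhere. Since $\log H$ is concave and finite near zero, $|H(t)-H(0)|\le C|t|$ for all $t$. Therefore

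$$e\ge\min\{\pi,1-\pi\}-|\Delta|/2\ge w-Cr|\Delta|.$$

Integrating against $g$ completes the proof. $\Box$

### How much dispersion is needed

Theorem 1 allows any shape of baseline density, but it requires dispersion to grow faster than $\sqrt r$. For baselines on a bounded interval, much less is often enough. Part (a) below uses neither Condition 1 nor any growth in dispersion.

**Theorem 2.** *Let baselines be supported on $[0,W]$, and put $\omega=W-\mathbb E a$.*

*(a) Suppose that the support of $\gamma$ has endpoints $-\gamma_-$ and $\gamma_+$, with $0<\gamma_-<\gamma_+\le\infty$. There is $\omega_0$, depending only on $f$, $\gamma_-$ and $\gamma_+$, with the following property. If $g$ is fixed, is bounded above and away from zero on $[0,W]$, and has $\omega\ge\omega_0$, then every optimal rule has $\Pi=O(1/r)$ as $r\to\infty$.*

*(b) Suppose that $\gamma$ is normal with positive mean, that $g$ is uniform, and that $\log r\le W\le\sqrt r/\log r$. Then every optimal rule has $\Pi=O(W\sqrt{\log r}/r)$, which tends to zero as $r\to\infty$.*

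*Proof.* Let $k_T=\int_{-T}^Tk$. For $t,T>0$, consider the ramp

$$\delta(x)=\frac{t}{k_Tr}\min\{(W+T-x)_+,\;W+2T\}.$$

For the parameters used below, it takes values in $[0,1]$ when $r$ is large. It has $r\Delta\le-t$ on $[0,W]$. Since $e\le\pi+u$,

$$\mathrm{Err}^*\le H(-t)+\frac{t}{k_Tr}\,(\omega+T+\mathbb E|\varepsilon|).\tag{21}$$

In both parts, (21) will show that an optimal rule has $\int_0^We\to0$. Assume this for now, and assume $W\ge1$. Fix $y\in(0,1/2)$ with $\Lambda(y)<1/2$. If $u(a_0)=1/2$ for some $a_0\in[0,W]$, then (4), applied to $\delta$ and to $1-\delta$, gives $e\ge y$ on $[a_0-1,a_0+1]$. This is impossible for large $r$. So either $u<1/2$ throughout $[0,W]$, or $u>1/2$ throughout.

In the first case, (4) gives $1-u(a+1)\ge y$ on $[0,W]$. Then $\Pi\le\mathrm{Err}^*/y$, and (21) gives the stated rate. It remains to exclude the second case.

Suppose $u>1/2$ on $[0,W]$. For $t'>0$, let $Y_1$ and $Y_0$ be the subsets of $[0,W]$ on which $r\Delta<t'$ and $\Delta<0$, respectively. Since $e\ge(1-\pi)/2$,

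$$|Y_1|\le\frac{2\int_0^We}{1-H(t')},\qquad|Y_0|\le\frac{2\int_0^We}{1-H(0)}.\tag{22}$$

For $a\le W-1$ we have $e(a)\ge1-u(a+1)\ge\sum_{1\le j\le W-a}\Delta(a+j)$. As in Step 2, it follows that for all $a\in[0,W]$,

$$e(a)\ge\frac{t'}r\Big(W-a-1-\sum_{1\le j\le W}\mathbf 1_{Y_1}(a+j)-W\sum_{1\le j\le W}\mathbf 1_{Y_0}(a+j)\Big).$$

Integrating against $g$,

$$\mathrm{Err}^*\ge\frac{t'}r\Big(\omega-1-W\,(\sup g)\,(|Y_1|+W|Y_0|)\Big).\tag{23}$$

For (a), take $t=\gamma_-$, so that $H(-t)=0$. Choose $T$ and $t'$ with $\gamma_-/k_T<t'<\gamma_+$. Then $\int_0^We$, $|Y_0|$ and $|Y_1|$ are all $O(1/r)$. Comparing (21) with (23) and letting $r\to\infty$ gives

$$t'(\omega-1)\le(\gamma_-/k_T)\,(\omega+T+\mathbb E|\varepsilon|).$$

This fails once $\omega$ exceeds a constant $\omega_0\geq 1$.

For (b), let $\gamma\sim\mathcal N(\mu,s^2)$ and let $\Phi$ be the standard normal CDF. Define $z$ by $\Phi(-z)=W/(r\log r)$, so that $z$ has order $\sqrt{\log r}$. Take $t=sz-\mu$, and take $T=O(\log\log r)$ with $1-k_T\le1/\log r$. Then $H(-t)=\Phi(-z)$ and $\omega=W/2$, so (21) becomes

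$$\mathrm{Err}^*\le\frac W{2r}\,(sz-\mu+o(1)).$$

In particular, $\int_0^We=O((\log r)^{-3/2})$. Now take $t'=sz$. For large $r$,

$$1-H(t')=\Phi(-z+\mu/s)\ge e^{\mu z/s-\mu^2/(2s^2)}\,\Phi(-z)\ge W(\log r)^2/r.$$

By (22), $|Y_1|+W|Y_0|=O(W(\log r)^{-3/2})$. So (23) gives $\mathrm{Err}^*\ge\frac W{2r}(sz-o(1))$. Since $\mu>0$, this is a contradiction. $\Box$

### Example of a complete reversal

Take the distributions in Penn's (2025) example, $\varepsilon\sim\mathcal N(0,1)$ and $\gamma\sim\mathcal N(3/4,1)$, and let the stakes grow.

**Observation.** *Without baselines, optimal prevalence in this example tends to one as $r\to\infty$.*

*Proof.* Use the positive threshold $\tau$ with $\Phi(\tau)=(\log r)/r$. Its false negative rate is $\Phi(\tau-1)\le e^\tau\Phi(\tau)=o(1/r)$. It has $r\Delta\ge\frac12\log r$, so $1-\pi=o(1/r)$. Thus $\mathrm{Err}^*=o(1/r)$.

Suppose $1-\pi$ stayed bounded away from zero along a sequence of optimal rules. Then $u(0)=o(1/r)$, so $\pi\ge H(0)-o(1)$. By (4), $u(1)\to0$. The error would then be at least $H(0)-o(1)$, a contradiction. $\Box$

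Now let baselines be uniform on an interval of length $\log r$. By Theorem 2(b), optimal prevalence tends to zero. By Theorem 1, it also tends to zero for any sequence of baseline densities with $L/(\sqrt r\,(\log r)^{1/4})\to\infty$. Costs, stakes and each person's likelihood ratio are the same as before, up to translation, yet the outcome is reversed.

Some assumption on the direction of costs is necessary. Steps 1–5 concern $\bar e$, which is unchanged when $(\delta,H)$ is replaced by $(\delta^\dagger,H^\dagger)$. Also, $e\ge(1-\pi)/2$ wherever $m^\dagger<\theta$. So if $H^\dagger$ satisfies Condition 1, the proof of Theorem 1(i) bounds $1-\Pi$ in place of $\Pi$. For normal costs and $L\ge r\to\infty$, optimal prevalence therefore tends to zero if the mean cost is positive, and to one if it is negative.

The collapse does not require a population that is reluctant to begin with. Let $\gamma+5$ be exponential with mean one. More than 99% of individuals comply under any constant rule. Theorem 2(a) nevertheless applies to a fixed, sufficiently wide uniform distribution of baselines, and optimal compliance is $O(1/r)$.

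### More general algorithms

One might hope to prevent the collapse by giving the algorithm more data. Suppose that $i$ privately knows a further characteristic $y$, with $(a,y)$ independent of $(\gamma,\varepsilon)$. The algorithm sees $x$ and a side signal $z$, which is drawn independently from a law that depends only on $y$. It uses a rule $\delta(x,z)$.

**Corollary 1.** *Under Condition 1, parts (i) and (ii) of Theorem 1 hold with side signals, if $L$ is defined by $1/L=\frac12\,\mathbb E\,\mathrm{TV}(g(\cdot\mid y))$.*

*Proof.* Individuals with characteristic $y$ face the rule $\delta_y(x)=\mathbb E[\delta(x,z)\mid y]$. The inequalities used in Step 6 hold for each $y$, and can be averaged over $y$. The bound $\mathrm{Err}^*\le E_0$ is obtained by ignoring $z$. $\Box$

This covers vector signals $x=a+\beta v+\varepsilon\in\mathbf R^n$ with $v\neq0$ and nondegenerate normal noise. Choose coordinates in which $v$ is the first unit vector and the noise components are independent, and let $y$ consist of the other coordinates of $a$.

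One might instead change the objective. Return to the scalar model and, following Penn (2025), let $D$ receive $A_1$ for a true positive, $A_0$ for a false negative, $B_1$ for a true negative, and $B_0$ for a false positive. Assume that these payoffs are fixed, with $A_1>A_0$ and $B_1>B_0$. Penn and Patty (2025) give order restrictions on such payoffs that exclude negative thresholds when there are no baselines. At high stakes, the comparison that matters here is between $A_1$ and $B_1$.

**Corollary 2.** *Let $r\to\infty$, and consider rules that maximize $D$'s expected payoff.*

*(a) If $A_1>B_1$, then $\Pi\to1$, uniformly over baseline densities.*

*(b) If $A_1=B_1$, Condition 1 holds with (B), and $L/\sqrt r\to\infty$, then $\Pi\to0$, whatever the relative weight on the two kinds of error.*

*Proof.* Let FN and FP be the unconditional probabilities of the two errors. The expected payoff is

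$$B_1+(A_1-B_1)\,\Pi-(A_1-A_0)\,\mathrm{FN}-(B_1-B_0)\,\mathrm{FP}.$$

For (a), use one minus the sawtooth (7), with $t=\ell=r^{1/3}$. This rule is at least $1-3r^{-1/3}$ everywhere, and has $r\Delta\ge r^{1/3}$ outside a fraction $O(r^{-1/3})$ of each period. Averaging over translations, some translate has $1-\Pi+\mathrm{Err}=o(1)$, uniformly in $g$. The optimal payoff therefore tends to $A_1$, which forces $\Pi\to1$.

For (b), an optimal rule minimizes a positively weighted sum of FN and FP. By (13), its error is at most $C'h$, where $C'$ depends only on $f$, $H$ and the weights. Under (B), inequality (19) holds for every fixed $b$ once $r$ is large. Moreover $c\le C$ and $hL\to\infty$. With (20), this gives $\limsup\Pi\le CC'/b$. Since $b$ is arbitrary, $\Pi\to0$. $\Box$

## 2 Conclusion

When signals depend on behavior alone, optimal classification is simple and can sometimes discourage compliance. Hidden baselines change both parts of that picture. If costs lean against compliance, stakes are high, and baselines are sufficiently dispersed, then no bounded number of cutpoints suffices and every most accurate rule drives compliance to nearly zero.

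The algorithm gains very little from choosing this outcome. The proof of Corollary 2 exhibits a rule with vanishing error under which nearly everyone complies. An accuracy maximizer rejects it for an advantage that itself tends to zero. A low error rate therefore says almost nothing about whether a high-stakes classifier has helped or harmed a population. In this model, placing even a small explicit value on compliance is an effective remedy at high stakes.

The results have limits. They are asymptotic in the stakes, and they assume that compliance shifts everyone's signal by the same amount and that costs are independent of baselines. The sawtooth is optimal up to a constant factor, but I have not identified the exact optimal rule. For normal costs and uniform baselines, the two theorems also leave open a range of widths within a logarithmic factor of $\sqrt r$.
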